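\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{{\bf E}}
\newcommand{\I}{{\bf I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{{\rm i}}
\newcommand{\pto}{\stackrel{\bf p}{\to}}
\begin{document}
\title{The empirical bridge of a regression with many regressors and Markov-modulated noise: critical dimensions and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We sort the residuals of a linear regression with $p$ parameters and $n$ observations by the fitted values and study their partial sums. The noise is i.i.d. or Markov-modulated. For all $p\le(1-c)n$, sorting by fitted values instead of true means adds an explicit non-random drift. For independent regressors and smoothly distributed means, the classical Gaussian limit holds if and only if $p=o(n^{1-1/(2r-2)})$, where $r$ is the order of the first non-zero noise cumulant beyond the variance. The critical dimension is $n^{3/4}$ for skewed noise and $n^{5/6}$ for normal noise with switching variance. A corrected bridge keeps the Gaussian limit for $n^c\le p\le n^{1-c}$, for every $c>0$.
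\end{abstract}

\section{Introduction and main results}

MacNeill (1978) and Stute (1997) found Gaussian limits for cumulative sums of regression residuals. Kovalevskii and Shatalin (2014) studied one regressor with distribution function $F$, arranged in increasing order, under Markov-modulated noise. Their empirical bridge converges to the centered Gaussian process with kernel
\[
K_F^0(s,t)=\min\{s,t\}-st-\frac{GL_F^0(s)GL_F^0(t)}{{\bf Var}\,F},
\]
where $GL_F^0(t)=\int_0^tF^{-1}-t\int_0^1F^{-1}$ is the centered Lorenz curve. The law of the noise leaves no trace in this limit. Kovalevskii (2019) and Chebunin and Kovalevskii (2021) passed to several regressors by sorting along one or more observed variables.

Sorting by a single regressor is, up to reversal, sorting by the fitted values. The latter order is available for any number $p$ of parameters, and it is the order of the usual residual plot. Lin et al. (2002), Stute and Zhu (2002) and Blagus et al. (2019) based tests on it for fixed $p$. This order depends on the noise, which becomes an obstacle when $p$ grows. Tan and Zhu (2019) proved weak convergence of residual sums along an estimated index for $p=o(n^{1/5})$. For other residual processes, Tan et al. (2022) and Hu et al. (2026) reached $n^{1/3}$, up to logarithms. These three papers allow non-linear models and need fewer moments than we do. Larger $p$ have been treated under normal noise (Shah and B\"uhlmann, 2018) or sparsity (Tan et al., 2026).

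We find, for the linear model, how many regressors the empirical bridge tolerates, what happens at and above the critical number, and how the bridge can be corrected. Neither the regressors nor the noise need be normal, the noise may be discrete, and no sparsity is assumed.

The model has three independent ingredients:

1) independent random variables $\eps_i^v$, $i\ge1$, $1\le v\le M$, whose laws depend only on $v$, with zero means, variances $\sigma_v^2\ge0$ and finite moments of all orders;

2) an irreducible aperiodic Markov chain $\{V_i\}$ on $\{1,\dots,M\}$ whose stationary law $\pi$ satisfies $\sigma^2=\sum_v\pi_v\sigma_v^2>0$;

3) for each $n$, a design, that is, a $p$-dimensional subspace $L\subset{\bf R}^n$ containing the constants, and a vector $\mu\in L$.

We observe
\[
Y_i=\mu_i+\eps_i,\qquad \eps_i=\eps_i^{V_i},\qquad i=1,\dots,n.
\]
The case $M=1$ is that of i.i.d. noise. Let $\eta$ have the $\pi$-mixture of the laws of $\eps_1^v$, and let $\kappa_k$ be its cumulants. Put
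\[
r=\min\{k\ge3:\ \kappa_k\ne0\},
\]
so that $r=\infty$ exactly when $\eta$ is normal.

Let $P$ be the orthogonal projection onto $L$, $Q=I-P$, $h_i=P_{ii}$ and $h=p/n$. Put $\widehat Y=PY$, $\widehat\eps=QY$ and $\widehat\sigma^2=|\widehat\eps|^2/(n-p)$. Sort the observations by $\widehat Y_i$, breaking ties by the index, and let $\widehat\Delta_k$ be the sum of the first $k$ residuals. The {\it empirical bridge} $\widehat Z_n$ is the polygon with nodes $(k/n,\widehat\Delta_k/(\widehat\sigma\sqrt n))$, $0\le k\le n$. We also use
\[
R_n(x)=\frac1{\sqrt n}\sum_{i=1}^n\widehat\eps_i\,\I\{\widehat Y_i\le x\},\qquad
R_n^0(x)=\frac1{\sqrt n}\sum_{i=1}^n\widehat\eps_i\,\I\{\mu_i\le x\}.
\]

The letters $c,C$ denote positive constants; in assumptions, $c$ may be arbitrarily small. As in Erd\H os et al. (2013), we write $A\prec B$, or $A=O_\prec(B)$, if for all $\theta,C>0$ and all large $n$ we have ${\bf P}(|A|>n^\theta B)\le n^{-C}$, uniformly in the indices on which $A$ and $B$ depend. For non-random quantities this means $|A|\le n^{o(1)}B$.

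A non-random design satisfies {\it condition} (A) if
\[
h_i\le1-c,\qquad h\prec h_i\prec h,\qquad P_{ij}\prec\sqrt{h/n}\quad(i\ne j),
\]
\[
\sup_x\#\{i:\ |\mu_i-x|\le\sqrt h\}\prec n\sqrt h .
\]
As $\sum_ih_i=\sum_{i,j}P_{ij}^2=p$, the first line asks that the entries of $P$ be evenly spread. The second asks that the means do not pile up.

Let $\zeta$ be standard normal and independent of $\eta$. For $0<u<1$ put $\tau=\tau(u)=\sigma\sqrt{u(1-u)}$ and
\[
\beta(u,y)=\E\big[((1-u)\eta-\tau\zeta)\,\I\{u\eta+\tau\zeta\le y\}\big].
\]
Define the {\it drift} $D_n(x)=n^{-1/2}\sum_{i}\beta(h_i,x-\mu_i)$.

\begin{theorem}
Under condition {\rm(A)},
\[
\sup_x|R_n(x)-R_n^0(x)-D_n(x)|\prec h^{1/4}.
\]
Moreover, $\sup_x|D_n(x)|\prec\sqrt{nh^r}$ if $r<\infty$, and $D_n\equiv0$ if $r=\infty$.
\end{theorem}

Next, let $L$ be the column space of a matrix with i.i.d. rows $(1,\xi_i)$, $\xi_i\in{\bf R}^{p-1}$, and let $\mu_i=a+\langle b,\xi_i\rangle$. An invertible affine change of regressors does not affect $L$, so we take $\xi_i$ centered with identity covariance. Before the noise is added, the rows may be renumbered by any rule depending only on the design. In particular, they may be put in increasing order of $\mu_i$, as in Kovalevskii and Shatalin (2014). Let $F_n$ be the distribution function of $a+\langle b,\xi\rangle$ for a generic row $(1,\xi)$, and let
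\[
\ell_n(t)=\E\,\xi\,\I\{F_n(a+\langle b,\xi\rangle)\le t\}
\]
be the induced Lorenz curve of the regressors (cf. Kovalevskii, 2019).

Such a design satisfies {\it condition} (B) if $a$ and $|b|$ are bounded; $\E|\langle u,\xi\rangle|^q\le C_q$ for all $q$ and all unit vectors $u$; the $F_n$ have uniformly bounded densities and converge to some $F$; the limit
\[
K(s,t)=\min\{s,t\}-st-\lim_n\langle\ell_n(s),\ell_n(t)\rangle
\]
exists; and at least one of the following holds:

(B1) the coordinates of $\xi$ are independent and $p\le(1-c)n$;

(B2) $p\prec1+|\xi|^2$ and $p\le n^{1-c}$.

Let $Z$ be the centered Gaussian process with kernel $K$. If $\E(\xi\,|\,\langle b,\xi\rangle)$ is linear, then $\ell_n=b\,GL^0_{F_n}/|b|^2$ and $K=K_F^0$. This is so for normal regressors, and for one active regressor accompanied by any number of idle ones independent of it. Below, $\Longrightarrow$ is weak convergence in $C[0,1]$, $\pto$ is convergence in probability, and $\|\cdot\|$ is the supremum norm.

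\begin{theorem}
Let condition {\rm(B)} hold.

{\rm(i)} If $p\le n^{1-1/r-c}$, then $\widehat Z_n\Longrightarrow Z$.

{\rm(ii)} Assume {\rm(B1)} and $r<\infty$, and let the first $r$ derivatives of $F_n$ be bounded uniformly in $n$. If $\sqrt n\,h^{r-1}\to\lambda<\infty$, then
\[
\widehat Z_n\Longrightarrow Z+\lambda\Theta,\qquad\mbox{where}\quad
\Theta(F(x))=\frac{(-1)^{r-1}\kappa_r}{\sigma\,(r-1)!}\,F^{(r-1)}(x)
\]
and $\Theta(0)=\Theta(1)=0$. If $\sqrt n\,h^{r-1}\to\infty$, then $\|\widehat Z_n\|\pto\infty$. Consequently,
\[
\widehat Z_n\Longrightarrow Z\quad\mbox{if and only if}\quad p=o\big(n^{1-1/(2r-2)}\big).
\]

{\rm(iii)} Assume {\rm(B1)} and $r<\infty$, and let $F_n=F$ be uniform on an interval. Then $\widehat Z_n\Longrightarrow Z$ if $p/n^{1-1/r}\to0$, and $\|\widehat Z_n\|\pto\infty$ if $p/n^{1-1/r}\to\infty$. So the exponent in {\rm(i)} is sharp.
\end{theorem}

For skewed noise $r=3$, and the critical dimension is $n^{3/4}$ in (ii) and $n^{2/3}$ in (iii). If all regimes are normal but their variances differ, then $\kappa_3=0$ and $\kappa_4=3\sum_v\pi_v(\sigma_v^2-\sigma^2)^2>0$. In the setting of (ii), the modulation thus becomes visible exactly at $p\asymp n^{5/6}$. Above the critical dimension, a test comparing $\|\widehat Z_n\|$ with a quantile of $\|Z\|$ rejects a correct model with probability tending to one.

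The drift can be removed without estimating any higher cumulant. Let
\[
S_i=Y_i-\widehat\eps_i/(1-h_i)
\]
be the leave-one-out prediction of $Y_i$. Fix an even real Schwartz function $\psi$ whose Fourier transform $\widehat\psi(t)=\int e^{-\ii ty}\psi(y)dy$ equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Write $\psi_\delta(y)=\psi(y/\delta)/\delta$ and put
\[
H_n(x)=\widehat\sigma^2\sum_{i=1}^nh_i\,\psi_\delta(x-S_i),\qquad\delta=h^{5/8},
\]
\[
\widetilde R_n(x)=\frac1{\sqrt n}\Big(\sum_{i=1}^n\widehat\eps_i\,\I\{S_i\le x\}-H_n(x)\Big).
\]
Let $\widetilde\Delta_k$ be the sum of the first $k$ residuals in the order of the $S_i$. The {\it corrected bridge} $\widetilde Z_n$ is the polygon with nodes $(0,0)$ and $(k/n,(\widetilde\Delta_k-H_n(S_{k:n}))/(\widehat\sigma\sqrt n))$, $1\le k\le n$.

\begin{theorem}
Let $n^c\le p\le n^{1-c}$.

{\rm(i)} Under condition {\rm(A)}, $\sup_x|\widetilde R_n(x)-R_n^0(x)|\prec h^{1/8}$. This remains true if $Y=\mu+\nu+\eps$, where $\nu$ is non-random, $\nu\perp L$ and $\nu_i\prec n^{-1/2}$.

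{\rm(ii)} Under condition {\rm(B)} and $Y=\mu+\eps$, we have $\widetilde Z_n\Longrightarrow Z$. Further, let $G$ be an independent standard normal vector in ${\bf R}^n$, and form the polygon of partial sums of $QG/\sqrt n$ in the order of the $S_i$. Its conditional law given the data converges weakly, in probability, to the law of $Z$.
\end{theorem}

So critical values can be simulated, and the corrected process responds to alternatives of size $n^{-1/2}$ as if the order of the $\mu_i$ were known. Theorems 1 and 2 cover $p$ proportional to $n$; we do not claim that the correction works in that range.

Several ideas below have earlier sources. Anscombe (1961) and Bickel (1978) studied sums of residuals weighted by one smooth function of the fitted values. Mammen (1996) found a bias caused by the dimension in the empirical distribution of residuals. The description of a single residual through its own error and an independent normal variable appears in El Karoui et al. (2013). Our task is to make it accurate to $o(\sqrt n)$ for a sum of $n$ discontinuous terms, uniformly in $x$. Step 4 of the next section adapts the fluctuation averaging argument of random matrix theory (Erd\H os et al., 2013).

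\section{Proof of Theorem 1}

Put $m=n\sqrt h$, so that $\sqrt{m/n}=h^{1/4}$. Put also $\tau_i=\tau(h_i)$ and $N_i=\sum_{j\ne i}P_{ij}\eps_j$. Then
\begin{equation}\label{rep}
\widehat\eps_i=(1-h_i)\eps_i-N_i,\qquad \widehat Y_i=\mu_i+h_i\eps_i+N_i .
\end{equation}
With Theorem 3 in mind, we consider more generally
\[
U_i=a_i\eps_i+b_iN_i+c_i,\qquad W_i=\mu_i+\alpha_i\eps_i+\gamma_iN_i+d_i,
\]
with non-random coefficients
\[
a_i,b_i\prec1,\qquad c_i,d_i\prec\sqrt h,\qquad\alpha_i\prec h,\qquad1\le\gamma_i\le C.
\]
Let $X_i(x)=U_i(\I\{W_i\le x\}-\I\{\mu_i\le x\})$. A star indicates that $(\eps_i,N_i)$ is replaced by $(\eta,\tau_i\zeta)$.

\begin{proposition}
If {\rm(A)} holds and $p\ge n^c$, then
\[
\sup_x\Big|\sum_{i=1}^n\big(X_i(x)-\E X_i^*(x)\big)\Big|\prec\sqrt m,\qquad
\sup_x\#\{i:\ W_i=x\}\prec\sqrt m .
\]
\end{proposition}

There are eight steps. Step 1 deals with the Markov chain. Steps 2 and 3 replace the indicator by a function that is smooth on a scale slightly below $\sqrt h$. Step 4 averages each term over its own error, and Step 5 averages over the other errors and the chain. Step 6 gives uniformity in $x$ and proves the proposition. Step 7 studies $\beta$, and Step 8 deduces the theorem.

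A quantity is called {\it negligible} if it is $\prec n^{-C}$ for every $C$. We use three standard facts. First, $\prec$ is preserved by maxima over polynomially many indices. Second, suppose that every $L^q$ norm of $A$ is bounded by a power of $n$, as is the case in Steps 2--5, and that $B\ge n^{-C}$ is non-random. Then $A\prec B$ is equivalent to $\|A\|_{L^q}\prec B$ for all $q$. Third, for independent centered variables with bounded moments of each order, a linear form, and a quadratic form minus its mean, are $\prec$ the Euclidean norm of their coefficients. Applying this given the chain, we get
\begin{equation}\label{size}
U_i\prec1,\qquad N_i\prec\sqrt h,\qquad W_i-\mu_i\prec\sqrt h .
\end{equation}
The same bounds hold for the starred variables.

\medskip
{\bf Step 1.} For non-random functions $f_j$ on $\{1,\dots,M\}$,
\begin{equation}\label{markov}
{\bf P}\Big\{\Big|\sum_j(f_j(V_j)-\pi f_j)\Big|>\log n\,\Big(\sum_j\|f_j\|^2\Big)^{1/2}\Big\}\le Ce^{-c\log^2n}.
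\end{equation}
Indeed, by geometric ergodicity, the $k$-th increment of the Doob martingale of the sum is bounded by $C\sum_{j\ge k}\rho^{j-k}\|f_j\|$ for some $\rho<1$. The mean of the sum has the same bound with $k=1$. The squares of these bounds add up to at most $C\sum_j\|f_j\|^2$, and Azuma's inequality gives (\ref{markov}).

Write $s_j^2=\sigma_{V_j}^2$. Since $P^2=P$, we have $\sum_{j\ne k}P_{kj}^2=h_k(1-h_k)$ and $\sum_{j\ne k,l}P_{kj}P_{lj}=(1-h_k-h_l)P_{kl}$ for $k\ne l$. By (A) and (\ref{markov}), outside a set of paths of negligible probability,
\begin{equation}\label{cov}
\sum_{j\ne k}P_{kj}^2s_j^2-\tau_k^2\prec\frac h{\sqrt n},\qquad
\sum_{j\ne k,l}P_{kj}P_{lj}s_j^2\prec\frac h{\sqrt p}\quad(k\ne l),
\end{equation}
uniformly over the remaining paths. Until the last paragraph of Step 5 we condition on such a path. The $\eps_j$ are then independent and centered.

Fix $0<\theta<1/4$ and put
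\[
T=n^\theta,\qquad\delta_0=T\sqrt{h/n},\qquad\delta_1=\sqrt h/T .
\]
Fix also $x$, and let $J=\{i:|\mu_i-x|\le T\sqrt h\}$. By (A), $|J|\prec Tm$. By (\ref{size}), $X_i(x)$ and $\E X_i^*(x)$ are negligible for $i\notin J$. No constant below depends on $x$ or on the path.

\medskip
{\bf Step 2.} Let $B(y)=\int e^{\ii ty}f(t)dt$ be real, where $\int|f|\prec1$ and $f$ vanishes outside $1/\delta_1\le|t|\le2/\delta_0$. We show that
\begin{equation}\label{band}
\sum_{i\in J}U_iB(x-W_i)\prec\sqrt{|J|}.
\end{equation}
The proof needs only $c_i\prec1$, so it also covers $U_i\equiv1$.

Expand the moment of order $2q$ of the sum over tuples $(i_1,\dots,i_{2q})$. Call an index {\it single} if it occurs in the tuple exactly once. At most $C_q|J|^q$ tuples have no single index, and each of them contributes $O_\prec(1)$. It suffices to show that a tuple with a single index contributes a negligible amount. For this we bound
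\begin{equation}\label{cf}
\E\Big[\prod_{k=1}^{2q}U_{i_k}\exp\Big(-\ii\sum_{k=1}^{2q}t_kW_{i_k}\Big)\Big],\qquad1/\delta_1\le|t_k|\le2/\delta_0 .
\end{equation}

Let $J_0$ be the set of indices in the tuple, and $u_i=\gamma_i\sum_{k:\,i_k=i}t_k$ for $i\in J_0$. For $j\notin J_0$, the coefficient of $\eps_j$ in $\sum_kt_kW_{i_k}$ is $\omega_j=\sum_{i\in J_0}u_iP_{ij}$. We have $\omega_j\prec\sqrt{h/n}/\delta_0=1/T$, so $\max_j|\omega_j|\to0$. As there are finitely many regimes, for large $n$
\[
|\E e^{-\ii\omega_j\eps_j}|\le\exp(-\omega_j^2s_j^2/4),\qquad j\notin J_0 .
\]
By (\ref{cov}), the matrix $(\sum_{j\notin J_0}P_{ij}P_{lj}s_j^2)_{i,l\in J_0}$ differs from ${\rm diag}(\tau_i^2)$ by $O_\prec(h/\sqrt p)$. Since $h\prec\tau_i^2$ and $p\ge n^c$, its least eigenvalue exceeds $h/T$ for large $n$. A single index $i$ has $|u_i|\ge1/\delta_1$. Hence
\[
\sum_{j\notin J_0}\omega_j^2s_j^2\ge\frac h{T\delta_1^2}=T .
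\]
Now expand $\prod_kU_{i_k}$ into monomials in the $\eps_j$. The moduli of the coefficients add up to at most a power of $n$, and each monomial involves at most $2q$ variables. By independence, (\ref{cf}) has modulus at most $n^{C_q}e^{-T/4}$. This proves (\ref{band}).

\medskip
{\bf Step 3.} Let $\chi$ be the convolution of $(1+y^2)^{-1}$ with the Fej\'er kernel. It is integrable, $\chi(y)\ge c/(1+y^2)$, and $\widehat\chi$ vanishes outside $[-1,1]$. Put $\chi_0(y)=\chi(y/\delta_0)$. Step 2 applies to $B=\chi_0-\chi_0*\psi_{\delta_1}$, while $\|\chi_0*\psi_{\delta_1}\|\le C\delta_0/\delta_1=CT^2/\sqrt n$. As $|J|\le n$, we get
\begin{equation}\label{count}
\sum_{i\in J}\chi_0(x-W_i)\prec T^2\sqrt{|J|}.
\end{equation}

Let $\Psi_\delta(y)=\int_{-\infty}^y\psi_\delta$. Then $|\I\{y\ge0\}-\Psi_{\delta_0}(y)|\le C\chi_0(y)$. Step 2 also applies to $B=\Psi_{\delta_0}-\Psi_{\delta_1}$, for which $f(t)=(\widehat\psi(\delta_0t)-\widehat\psi(\delta_1t))/(2\pi\ii t)$ and $\int|f|\le C\log n$. Together with (\ref{count}), this gives
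\begin{equation}\label{smooth}
\sum_{i\in J}X_i(x)=\sum_{i\in J}g_i(\eps_i,N_i)+O_\prec\big(T^2\sqrt{|J|}\big),
\end{equation}
where
\[
g_i(e,w)=(a_ie+b_iw+c_i)\big[\Psi_{\delta_1}(x-\mu_i-\alpha_ie-\gamma_iw-d_i)-\I\{\mu_i\le x\}\big].
\]

Put $\bar g_i(w)=\E g_i(\eps_i,w)$ and $g_i^\circ=g_i-\bar g_i$. For each fixed $k\ge0$,
\begin{equation}\label{der}
\partial_w^kg_i^\circ(e,w)\prec(1+|e|+|w|)\,\delta_1^{-k},\qquad
\bar g_i^{(k)}(w)\prec(T\sqrt h+|w|)\,\delta_1^{-k}.
\end{equation}
Both bounds follow from the Leibniz rule. In the second we use $\E\eps_i=0$, which yields
$|\E\,\eps_i\Psi_{\delta_1}^{(k)}(y-\alpha_i\eps_i)|\le C|\alpha_i|\delta_1^{-k-1}\prec T\sqrt h\,\delta_1^{-k}$.

\medskip
{\bf Step 4.} We show that
\begin{equation}\label{own}
\sum_{i\in J}g_i^\circ(\eps_i,N_i)\prec T\sqrt{|J|}.
\end{equation}
Expand the moment of order $2q$ again. Consider a tuple whose set $J_1$ of single indices has $l\ge1$ elements. Write $N_i=N_i'+N_i''$, where
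\[
N_i''=\sum_{j\in J_1\setminus\{i\}}P_{ij}\eps_j\prec\sqrt{h/n}.
\]
No $N_i'$ involves the variables $\eps_j$, $j\in J_1$. Take the Taylor polynomial of total degree $l-1$, in the variables $N''_{i_k}$, of
\[
\prod_{k=1}^{2q}g^\circ_{i_k}(\eps_{i_k},N'_{i_k}+N''_{i_k}),
\]
and expand the products of the $N''_{i_k}$ into monomials in $\eps_j$, $j\in J_1$. Each monomial has degree less than $l$, so it misses some $j\in J_1$. In the corresponding term, $\eps_j$ occurs only in one factor $\partial_w^sg_j^\circ(\eps_j,N_j')$, and this factor has zero mean with respect to $\eps_j$. Thus the Taylor polynomial has zero expectation.

By (\ref{der}), the expectation of the remainder is $\prec(\sqrt{h/n}/\delta_1)^l=(T/\sqrt n)^l$. For $l=0$ this bound holds for the product itself. At most $C_q|J|^{q+l/2}\le C_q|J|^qn^{l/2}$ tuples have $l$ single indices. So the moment is $\prec T^{2q}|J|^q$, and (\ref{own}) follows.

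\medskip
{\bf Step 5.} Let $\Gamma=\sum_{i\in J}\bar g_i(N_i)$, and let $\Gamma_j$ be its value when $\eps_j$ is replaced by an independent copy $\eps_j'$. For any function of independent variables and $q\ge2$, Theorem 2 of Boucheron et al. (2005) implies
\[
\|\Gamma-\E\Gamma\|_{L^q}\le C_q\Big\|\Big(\sum_j(\Gamma_j-\Gamma)^2\Big)^{1/2}\Big\|_{L^q}.
\]
At arguments of size $O_\prec(\sqrt h)$, (\ref{der}) gives $\bar g_i'\prec T^2$, $\bar g_i''\prec T^3/\sqrt h$ and $\bar g_i'''\prec T^4/h$. Therefore
\[
\Gamma_j-\Gamma=(\eps_j'-\eps_j)\sum_{i\in J\setminus\{j\}}P_{ij}\bar g_i'(N_i)+O_\prec\big(T^3|J|\sqrt h/n\big).
\]
The matrix $P-{\rm diag}(h_i)$ has operator norm at most $1$. Hence $\sum_j(\Gamma_j-\Gamma)^2\prec T^4|J|+T^6|J|^2h/n$, and
\begin{equation}\label{others}
\Gamma-\E\Gamma\prec T^3\sqrt{|J|}.
\end{equation}

To compute $\E\bar g_i(N_i)$, replace the $\eps_j$ in $N_i$ one at a time by normal variables with the same means and variances (Lindeberg's method). The total error is $\prec\sum_{j\ne i}|P_{ij}|^3\,T^4/h\prec T^4\sqrt{h/n}$. Then change the variance of the resulting normal variable to $\tau_i^2$. By (\ref{cov}), this costs $O_\prec((h/\sqrt n)\,T^3/\sqrt h)$. Summing over $J$, we obtain
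\begin{equation}\label{mean}
\E\Gamma=\sum_{i\in J}f_i(V_i)+O_\prec\big(T^4\sqrt{|J|}\big),\qquad f_i(v)=\E g_i(\eps_1^v,\tau_i\zeta)\prec1,
\end{equation}
where $\zeta$ is independent of $\eps_1^v$.

We now stop conditioning on the chain. By (\ref{markov}),
\[
\sum_{i\in J}f_i(V_i)=\sum_{i\in J}\E g_i(\eta,\tau_i\zeta)+O_\prec\big(\sqrt{|J|}\big).
\]
Further,
\[
\E g_i(\eta,\tau_i\zeta)-\E X_i^*(x)=\int_{|t|\ge1/\delta_1}\frac{\widehat\psi(\delta_1t)-1}{2\pi\ii t}\,\E\big[U_i^*e^{\ii t(x-W_i^*)}\big]dt .
\]
This is negligible, because the expectation under the integral is $\prec(1+|t|)e^{-\tau_i^2t^2/2}$ and $\tau_i^2/\delta_1^2\ge T$ for large $n$. Combining this with (\ref{smooth}) and (\ref{own})--(\ref{mean}), we get $\sum_i(X_i(x)-\E X_i^*(x))\prec T^5\sqrt m$.

\medskip
{\bf Step 6.} Since $\theta$ is arbitrary, Step 5, (\ref{size}) and (\ref{count}) show that, for each $x$,
\[
\sum_i\big(X_i(x)-\E X_i^*(x)\big)\prec\sqrt m,\qquad\#\{i:\ |W_i-x|\le\sqrt{h/n}\}\prec\sqrt m .
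\]
These bounds hold simultaneously at all points $\mu_i+k\sqrt{h/n}$ with $1\le i\le n$ and integer $|k|\le n^2$.

Suppose $x$ lies within distance $n$ of some $\mu_i$, and let $x'$ be the largest such point with $x'\le x$. Then $x-x'\le\sqrt{h/n}$, and $(x',x]$ contains no $\mu_j$. Between $x'$ and $x$, the sum $\sum_iX_i$ changes by $O_\prec(\sqrt m)$ because of the second bound. Given $\eta$, the variable $W_i^*$ is normal with variance at least $\tau_i^2$. So, by (A), $\sum_i\E X_i^*$ changes by $O_\prec(m\sqrt{h/n}/\sqrt h)=O_\prec(\sqrt m)$.

For all other $x$, the means $\E X_i^*(x)$ are negligible. Also $X_i(x)=0$ and $W_i\ne x$ for all $i$, unless $\max_i|W_i-\mu_i|\ge n$, which has negligible probability. Proposition 1 is proved.

\medskip
{\bf Step 7.} Let $0<u\le1-c$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $\Lambda(g)=\E[\eta g(\eta)-\sigma^2g'(\eta)]$. Integrating over $\zeta$, we find
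\[
\beta(u,y)=(1-u)\Lambda(g),\qquad g(e)=\Phi\big((y-ue)/\tau\big).
\]
If $r=\infty$, then $\Lambda=0$ and $\beta=0$. If $r<\infty$, the moments of $\eta$ of order less than $r$ are those of a normal law, and the $r$-th one exceeds the normal value by $\kappa_r$. So $\Lambda$ vanishes on polynomials of degree at most $r-2$ and takes the value $\kappa_r$ on the monomial of degree $r-1$. By Taylor's formula,
\begin{equation}\label{stein}
\Lambda(g)=\frac{\kappa_r}{(r-1)!}\,g^{(r-1)}(0)+O(\|g^{(r)}\|).
\end{equation}
For any distribution function $H$, let $H_\tau$ be its convolution with the law of $\tau\zeta$. Taking $g(e)=H_\tau(x-ue)$, we get
\begin{equation}\label{exp}
\int\beta(u,x-y)\,dH(y)=\frac{(1-u)(-u)^{r-1}\kappa_r}{(r-1)!}\,H_\tau^{(r-1)}(x)+O\big(u^r\|H_\tau^{(r)}\|\big).
\end{equation}
For a unit mass this gives $|\beta(u,y)|\le Cu^{(r-1)/2}$. As $(1-u)\eta-\tau\zeta$ is centered, Markov's inequality also gives
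\begin{equation}\label{tail}
|\beta(u,y)|\le C_q(\sqrt u/|y|)^q\qquad\mbox{for every }q.
\end{equation}
Hence, by (A), $\|D_n\|\prec n^{-1/2}m\,h^{(r-1)/2}=\sqrt{nh^r}$.

We record more properties for the next section. The identity $\E\eta g(\eta)=\E\eta^2\int_0^1g'(s\eta)ds$ gives
\[
\beta(u,y)=\tau\,\E\Big[\varphi\Big(\frac{y-u\eta}\tau\Big)-\frac{\eta^2}{\sigma^2}\int_0^1\varphi\Big(\frac{y-su\eta}\tau\Big)ds\Big].
\]
Differentiating, and using that $\varphi'(z)$ and $z\varphi'(z)$ are bounded, we obtain
\begin{equation}\label{reg}
|\partial_u\beta(u,y)|\le C/\sqrt u,\qquad\int|\partial_y\beta(u,y)|\,dy\le C\sqrt u .
\end{equation}
The same formula shows that
\begin{equation}\label{ft}
\int e^{\ii ty}\beta(u,y)\,dy=-\frac{1-u}{\ii t}\,e^{-\tau^2t^2/2}\,\Lambda\big(\exp(\ii tu\,\cdot)\big).
\end{equation}
If $r<\infty$, then by (\ref{stein}) this is non-zero for all small $t\ne0$.

\medskip
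{\bf Step 8.} We prove the first assertion of the theorem together with
\begin{equation}\label{ties}
\max_{1\le k\le n}\big|\widehat\Delta_k/\sqrt n-R_n(\widehat Y_{k:n})\big|\prec h^{1/4}.
\end{equation}
Fix $\theta>0$. For those $n$ with $p\ge n^\theta$, both follow from Proposition 1 applied to (\ref{rep}), since then $\E X_i^*(x)=\beta(h_i,x-\mu_i)$.

Let $p<n^\theta$. By Sauer's lemma, there are at most $(n+1)^{p+1}$ sets of the form $\{i:y_i+si\le0\}$ with $y\in L$, $s\in{\bf R}$. Among them are $\{i:\widehat Y_i\le x\}$, $\{i:\mu_i\le x\}$, and the set of the first $k$ sorted observations. Condition on the chain and truncate the errors at $n^\theta$. The probability of a change and the changes of the means are negligible. Hoeffding's inequality and the bound $(P\eps)_i\prec\sqrt h$ give, simultaneously for all pairs $A,B$ of these sets,
\[
\sum_{i\in A}\widehat\eps_i-\sum_{i\in B}\widehat\eps_i\prec n^\theta\sqrt{p\,|A\triangle B|}+\sqrt h\,|A\triangle B| .
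\]
The pairs that occur in $R_n-R_n^0$ and in (\ref{ties}) have $|A\triangle B|\prec m$ by (A). Since $m\sqrt h=p$, the right-hand side is then $\prec n^{2\theta}\sqrt m$. Also $\sqrt n\|D_n\|\prec m\sqrt h=p$ by Step 7. As $\theta$ is arbitrary, Theorem 1 and (\ref{ties}) are proved.

\section{Proof of Theorem 2}

We proceed in four steps. We check condition (A), find the limit when the true means are used for sorting, compute the drift, and combine the results. Let ${\bf X}$ be the matrix with rows ${\bf x}_i=(1,\xi_i)$, and let $F_n^*$ be the empirical distribution function of the $\mu_i$. The properties of the design used below do not depend on the numbering of the rows, and the noise is handled conditionally on the design.

\medskip
{\bf Step 1.} The Dvoretzky--Kiefer--Wolfowitz inequality gives
\begin{equation}\label{dkw}
\|F_n^*-F_n\|\prec n^{-1/2}.
\end{equation}
As the densities are bounded and $\sqrt n\le m$, the condition on $\mu$ in (A) follows.

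Assume (B1). Let $Q_k$ project onto the orthogonal complement of the first $k$ columns of ${\bf X}$, and let $z$ be the next column. It is independent of $Q_k$, so $(Q_kz)_i\prec1$ and $z^\top Q_kz={\rm tr}\,Q_k+O_\prec(\sqrt n)$. Outside an event of negligible probability we thus have ${\rm tr}\,Q_k=n-k$ and $Q_{k+1}=Q_k-Q_kzz^\top Q_k/(z^\top Q_kz)$ for all $k<p$. Consequently,
\[
\frac{(Q_{k+1})_{ij}}{n-k-1}=\frac{(Q_k)_{ij}}{n-k}-\frac{(Q_kz)_i(Q_kz)_j-(Q_k)_{ij}}{(n-k)(n-k-1)}+O_\prec(n^{-5/2}).
\]
The numerators of the last fraction are martingale differences in $k$ with bounded moments of each order. Sum over $k<p$, starting from $(Q_1)_{ij}=\I\{i=j\}-1/n$. Burkholder's inequality gives
\begin{equation}\label{hat}
P_{ij}=h\,\I\{i=j\}+O_\prec(\sqrt{h/n}).
\end{equation}
Together with $h_i\ge1/n$, this implies the conditions on $P$ in (A).

For a matrix with independent isotropic rows, Rudelson's inequality (Vershynin, 2012, Theorem 5.45) bounds the expected largest deviation of a singular value from $\sqrt n$ by $C(\log n\,\E\max_i|{\bf x}_i|^2)^{1/2}$. Here $\E\max_i|{\bf x}_i|^2\prec p$. So, whenever $p\le n^{1-c}$,
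\begin{equation}\label{gram}
{\bf X}^\top{\bf X}/n-I\pto0\quad\mbox{in operator norm}.
\end{equation}

Assume (B2). With probability tending to one, $h_i\asymp|{\bf x}_i|^2/n$ for all $i$, which gives the conditions on $h_i$. With probability tending to one, also, all matrices $A_{ij}=\sum_{k\ne i,j}{\bf x}_k{\bf x}_k^\top$ have eigenvalues at least $n/2$. The $2\times2$ block of $P$ with indices $i,j$ equals $I-(I+B)^{-1}$, where $B=({\bf x}_k^\top A_{ij}^{-1}{\bf x}_l)_{k,l\in\{i,j\}}$. As $\det(I+B)\ge1$ and ${\bf x}_i$ is independent of $(A_{ij},{\bf x}_j)$,
\[
|P_{ij}|\le|{\bf x}_i^\top A_{ij}^{-1}{\bf x}_j|\prec|A_{ij}^{-1}{\bf x}_j|\prec\sqrt p/n=\sqrt{h/n}.
\]

In both cases, the bounds in (A) hold with a common non-random factor $n^{o(1)}$ on events of probability tending to one. The results of Section 2 hold for every sequence of designs taken from these events, hence uniformly on them. We apply them conditionally on the design, and the bounds below are understood on these events.

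\medskip
{\bf Step 2.} By the bound for quadratic forms and (\ref{markov}), $\eps^\top Q\eps=\sigma^2(n-p)+O_\prec(\sqrt n)$. So, for any design with $p\le(1-c)n$,
\begin{equation}\label{var}
\widehat\sigma^2-\sigma^2\prec n^{-1/2}.
\end{equation}

Let $Z_n^0$ be the polygon of partial sums of $\widehat\eps/(\sigma\sqrt n)$ in the order of the $\mu_i$. Then $R_n^0=\sigma Z_n^0\circ F_n^*$. A sum of $k$ residuals with given indices is a linear form in $\eps$ whose coefficient vector has norm at most $\sqrt k$. Hence
\begin{equation}\label{tight}
\E|Z_n^0(t)-Z_n^0(s)|^4\le C|t-s|^2,
\end{equation}
and the sequence $Z_n^0$ is tight, whatever $p$ is.

Let $p\le n^{1-c}$, and put $w_i(t)=\I\{F_n(\mu_i)\le t\}-t-\langle\ell_n(t),\xi_i\rangle$. As $|\ell_n(t)|\le1$, these variables have bounded moments. They are orthogonal to the coordinates of ${\bf x}_i$, so $\E|{\bf X}^\top w(t)|^2\le Cnp$. By (\ref{gram}), $|Pw(t)|^2/n\pto0$. The vector $w(t)$ differs from the vector of indicators by an element of $L$. Using also (\ref{dkw}), we get
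\[
Z_n^0(t)-\frac1{\sigma\sqrt n}\sum_iw_i(t)\eps_i\pto0 .
\]
By the law of large numbers and (\ref{markov}), $n^{-1}\sum_iw_i(s)w_i(t)s_i^2\pto\sigma^2K(s,t)$. Since $\max_i|w_i(t)|\prec1$, Lyapunov's theorem applies given the design and the chain. So the finite-dimensional distributions converge, and $Z_n^0\Longrightarrow Z$.

\medskip
{\bf Step 3.} In case (i), $\|D_n\|\pto0$ by Theorem 1. Assume now (B1) and $r<\infty$, and put
\[
\overline D_n(x)=\sqrt n\int\beta(h,x-y)\,dF_n(y).
\]
By (\ref{reg}) and (\ref{hat}), $\beta(h_i,y)-\beta(h,y)\prec n^{-1/2}$. By (\ref{tail}), only $O_\prec(m)$ terms of $D_n(x)$ matter. So replacing every $h_i$ by $h$ changes $D_n$ by $O_\prec(m/n)=O_\prec(\sqrt h)$. Integration by parts, (\ref{reg}) and (\ref{dkw}) show that replacing $F_n^*$ by $F_n$ also costs $O_\prec(\sqrt h)$. Thus
\begin{equation}\label{dbar}
\|D_n-\overline D_n\|\prec\sqrt h .
\end{equation}

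Let $h\to0$. In case (ii), $F_n\to F$ uniformly and $\|F_n^{(r)}\|\le C$. By the Landau--Kolmogorov inequality, $F_n^{(r-1)}\to F^{(r-1)}$ uniformly. So (\ref{exp}) gives
\begin{equation}\label{lim}
\overline D_n/(\sqrt n\,h^{r-1})\to\sigma\,\Theta\circ F\quad\mbox{uniformly}.
\end{equation}
The function $F^{(r-1)}$ is Lipschitz, tends to zero at infinity, and vanishes on every interval where $F$ is constant. Hence $\Theta$ is well defined and continuous on $[0,1]$. It is not identically zero, because $F$ is not a polynomial.

In case (iii), $\|F_\tau^{(k)}\|\asymp\tau^{1-k}$ for $k\ge1$ as $\tau\to0$. So for $h\to0$, (\ref{exp}) gives
\begin{equation}\label{unif}
\|\overline D_n\|\asymp\sqrt{nh^r}.
\end{equation}

Finally, let $h\to u>0$. By (\ref{reg}), $\overline D_n(x)/\sqrt n\to\int\beta(u,x-y)dF(y)$. The Fourier transform of this limit is the product of (\ref{ft}) and the characteristic function of $F$, so it is not identically zero. Hence $\|\overline D_n\|\ge c\sqrt n$ for large $n$, in both cases.

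\medskip
{\bf Step 4.} Whenever the theorem asserts convergence, $p\le n^{1-c}$ for some $c>0$. Then $\max_k|\widehat Y_{k:n}-\mu_{k:n}|\le\max_i|\widehat Y_i-\mu_i|\pto0$. As $\|F_n^*-F\|\pto0$ and $F$ is uniformly continuous, both $F_n^*(\widehat Y_{k:n})-k/n$ and $F(\widehat Y_{k:n})-k/n$ tend to zero in probability, uniformly in $k$. Theorem 1, (\ref{ties}), (\ref{var}), Step 3 and the tightness of $Z_n^0$ now give
\[
\|\widehat Z_n-Z_n^0-\lambda\Theta\|\pto0,
\]
where the last term is absent in cases (i) and (iii). The convergence follows from Step 2.

For the divergence, Theorem 1 and (\ref{dbar}) give
\[
\widehat\sigma\|\widehat Z_n\|\ge\|R_n\|\ge\|\overline D_n\|-\sigma\|Z_n^0\|-O_\prec(h^{1/4}).
\]
It suffices to consider subsequences along which $h$ converges. By Step 3, $\|\overline D_n\|\to\infty$. For those $n$ with $h\le n^{-1/(4r)}$, the last term tends to zero. For the others it is $O_\prec(1)$, while $\|\overline D_n\|\ge cn^{1/4}$. As $Z_n^0$ is tight, $\|\widehat Z_n\|\pto\infty$.

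In case (ii), if $\sqrt n\,h^{r-1}$ does not tend to zero, then along a subsequence $\widehat Z_n$ either diverges or has a limit with non-zero mean. This gives the stated equivalence. Theorem 2 is proved.

\section{Proof of Theorem 3}

There are three steps. We compute the drift in the leave-one-out order, show that $H_n$ estimates it, and pass to the polygons.

\medskip
{\bf Step 1.} Let $Y=\mu+\nu+\eps$, where $\nu$ may be zero. Then
\[
\widehat\eps_i=\nu_i+(1-h_i)\eps_i-N_i,\qquad S_i=\mu_i+\frac{N_i-h_i\nu_i}{1-h_i}.
\]
Apply Proposition 1 with $U_i=(1-h_i)\eps_i-N_i$ and $W_i=S_i$. Now $W_i^*$ is independent of $\eta$ and is normal with variance $\sigma^2h_i/(1-h_i)$. Let $\Phi_i$ be its distribution function. A direct calculation gives $\E X_i^*(x)=\sigma^2h_i\Phi_i'(x)$. Also, by (A) and (\ref{size}),
\[
\sup_x\Big|\sum_i\nu_i(\I\{S_i\le x\}-\I\{\mu_i\le x\})\Big|\prec m/\sqrt n\le\sqrt m .
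\]
With $\overline A=\sum_ih_i\Phi_i$ we obtain, uniformly in $x$,
\begin{equation}\label{loo}
\sum_i\widehat\eps_i\,\I\{S_i\le x\}=\sqrt n\,R_n^0(x)+\sigma^2\overline A{}'(x)+O_\prec(\sqrt m).
\end{equation}

\medskip
{\bf Step 2.} Let $A(x)=\sum_ih_i\I\{S_i\le x\}$, so that $H_n=\widehat\sigma^2\,\psi_\delta'*A$. Proposition 1 with $U_i=h_i/\sqrt h$ gives $\|A-\overline A\|\prec\sqrt{hm}$. Since $\int|\psi_\delta'|=C/\delta$,
\[
\|\psi_\delta'*A-\psi_\delta*\overline A{}'\|\prec\sqrt{hm}/\delta=\sqrt n\,h^{1/8}.
\]
Next, $\|\psi_\delta*\Phi_i'-\Phi_i'\|\le C\int_{|t|\ge1/\delta}e^{-\sigma^2h_it^2/2}dt$. This is negligible, because $h\prec h_i$ and $h/\delta^2=h^{-1/4}\ge n^{c/4}$.

By (A), $\|\overline A{}'\|\prec hm/\sqrt h=nh$. The bound (\ref{var}) remains valid, since $|\nu|\prec1$. Therefore
\[
\|H_n-\sigma^2\overline A{}'\|\prec\sqrt n\,h^{1/8}+\sqrt n\,h .
\]
Together with (\ref{loo}), this proves (i).

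\medskip
{\bf Step 3.} Under (B), part (i) applies conditionally on the design, by Step 1 of Section 3. The bound on ties in Proposition 1 gives $\widehat\sigma\widetilde Z_n(k/n)=\widetilde R_n(S_{k:n})+O_\prec(h^{1/4})$ uniformly in $k\ge1$. Also $\max_i|S_i-\mu_i|\pto0$. As in Step 4 of Section 3, $\|\widetilde Z_n-Z_n^0\|\pto0$, and so $\widetilde Z_n\Longrightarrow Z$.

Given the data, the simulated polygon is a centered Gaussian process satisfying (\ref{tight}). Its covariance at $(s,t)$ is $n^{-1}\langle Q\I_s,Q\I_t\rangle+o(1)$, where $\I_t$ is the indicator vector of the first $[nt]$ observations in the order of the $S_i$. The proportion of coordinates in which $\I_t$ differs from $(\I\{F_n(\mu_i)\le t\})_i$ tends to zero in probability. Hence, in the notation of Step 2 of Section 3, $|Q\I_t-w(t)|^2/n\pto0$, and the covariance tends in probability to $K(s,t)$. Theorem 3 is proved.

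\bigskip
\footnotesize

{\sc Anscombe, F. J.}, 1961. Examination of residuals. Proc. Fourth Berkeley Symp. Math. Statist. Prob. 1, 1--36.

{\sc Bickel, P. J.}, 1978. Using residuals robustly I: tests for heteroscedasticity, nonlinearity. Ann. Statist. 6, 266--291.

{\sc Blagus, R., Peterlin, J., Stare, J.}, 2019. Goodness-of-fit testing in linear regression models. arXiv:1911.07522.

{\sc Boucheron, S., Bousquet, O., Lugosi, G., Massart, P.}, 2005. Moment inequalities for functions of independent random variables. Ann. Prob. 33, 514--560.

{\sc Chebunin, M., Kovalevskii, A.}, 2021. Asymptotics of sums of regression residuals under multiple ordering of regressors. arXiv:2012.15526.

{\sc El Karoui, N., Bean, D., Bickel, P. J., Lim, C., Yu, B.}, 2013. On robust regression with high-dimensional predictors. Proc. Natl. Acad. Sci. USA 110, 14557--14562.

{\sc Erd\H os, L., Knowles, A., Yau, H.-T.}, 2013. Averaging fluctuations in resolvents of random band matrices. Ann. Henri Poincar\'e 14, 1837--1926.

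{\sc Hu, Y., Li, H., Xia, X.}, 2026. Model checking for regressions based on weighted residual processes with diverging number of predictors. arXiv:2604.14649.

{\sc Kovalevskii, A.}, 2019. Asymptotics of an empirical bridge of regression on induced order statistics. arXiv:1901.03920.

{\sc Kovalevskii, A., Shatalin, E.}, 2014. A limit process for a sequence of partial sums of residuals of a simple regression against order statistics with Markov-modulated noise. arXiv:1403.4332.

{\sc Lin, D. Y., Wei, L. J., Ying, Z.}, 2002. Model-checking techniques based on cumulative residuals. Biometrics 58, 1--12.

{\sc MacNeill, I. B.}, 1978. Limit processes for sequences of partial sums of regression residuals. Ann. Prob. 6, 695--698.

{\sc Mammen, E.}, 1996. Empirical process of residuals for high-dimensional linear models. Ann. Statist. 24, 307--335.

{\sc Shah, R. D., B\"uhlmann, P.}, 2018. Goodness-of-fit tests for high dimensional linear models. J. R. Statist. Soc. B 80, 113--135.

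{\sc Stute, W.}, 1997. Nonparametric model checks for regression. Ann. Statist. 25, 613--641.

{\sc Stute, W., Zhu, L.-X.}, 2002. Model checks for generalized linear models. Scand. J. Statist. 29, 535--545.

{\sc Tan, F., Guo, X., Zhu, L.}, 2022. Weighted residual empirical processes, martingale transformations, and model specification tests for regressions with diverging number of parameters. arXiv:2201.12537.

{\sc Tan, F., Tang, S., Zhu, L.}, 2026. Asymptotic distribution-free tests for ultra-high dimensional parametric regressions via projected empirical processes and $p$-value combination. arXiv:2601.00541.

{\sc Tan, F., Zhu, L.}, 2019. Adaptive-to-model checking for regressions with diverging number of predictors. Ann. Statist. 47, 1960--1994. Preprint version: arXiv:1706.07664.

{\sc Vershynin, R.}, 2012. Introduction to the non-asymptotic analysis of random matrices. In: Compressed Sensing. Cambridge University Press, 210--268.

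\end{document}
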